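# Exponential Lower Bounds for Randomized Memoryless Pivot Rules Based on Edge Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a simplex pivot rule that has no memory, sees the current vertex and the directions of the improving edges, and chooses among these edges at random. Its probabilities may be arbitrary Borel functions of what it sees. We show that every such rule needs $2^{\Omega(d)}$ pivots in expectation on some simple $d$-polytope with $O(d^3\log d)$ facets. The class contains Random-Edge, steepest edge for every norm on $\mathbb R^d$, and all their mixtures and weighted versions.

The proof has two parts:

- a deformed product of polygons whose improving edges can be given almost any prescribed directions, and
- a refinement of this polytope in which the choices that would lead to a shortcut are delayed and then undone.

The first part alone shows that every deterministic rule of this kind has worst case $\Theta(n^{\lfloor d/2\rfloor})$ for $n$ facets in fixed dimension, even if it also sees the reduced costs and the index order of the improving edges. Rules that use edge lengths, non-improving edges or memory are not covered, and we do not bound the encoding length of the examples.

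## 1 Introduction

In 1972, Klee and Minty [14] put a question in the title of a paper:

> "How good is the simplex algorithm?"

The answer may depend on the pivot rule. For a rule $R$, let $H_R(d,n)$ be the largest expected number of vertices that $R$ visits on a simple $d$-polytope with at most $n$ facets. One upper bound holds for all rules.

**Theorem 1.1 (McMullen [17])**
*For fixed $d$, a $d$-polytope with $n$ facets has $O(n^{\lfloor d/2\rfloor})$ vertices.*

Lower bounds were found one rule at a time [14, 11, 2, 9, 8]. Amenta and Ziegler recognized all these examples as *deformed products*, and completed the following picture.

**Theorem 1.2 (Klee & Minty [14], Jeroslow [11], Amenta & Ziegler [1])**
*For Dantzig's rule, Bland's rule, the greatest increase rule and the shadow vertex rule, $H_R(d,n)=\Theta(n^{\lfloor d/2\rfloor})$ for fixed $d$.*

Their treatment still adapts the construction to each rule, and it leaves randomized rules aside. There has since been progress on both points:

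- Disser & Mosis [6] give one exponential example for all combinations of three classical rules.
- Black [3] proves exponential bounds for all shadow rules and for steepest edge in every norm. The latter are among the normalized-weight rules of [4].
- Disser, Loho, Maat & Mosis [5] prove a bound $\Omega(2^{\sqrt N})$, for input size $N$, for deterministic memoryless rules that use only the rankings by index, reduced cost and improvement.
- Friedmann, Hansen & Zwick [7] prove a bound $2^{\Omega(n^{1/4})}$ for Random-Edge. Stronger subexponential bounds hold for abstract orientations of cubes [16, 10].

We treat a whole class of randomized rules at once. A *geometric rule* sees the current vertex and the set of directions of the improving edges, and draws one edge from a distribution that is a Borel function of these data. A *pricing rule* is deterministic and Borel, and sees in addition the reduced costs and the index order of the improving edges. Neither kind has memory. Precise definitions are in Section 2.

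**Theorem 1.3 (Randomized rules)**
*For every geometric rule and every $d\ge 78$ there is a linear program on a simple $d$-polytope with $O(d^3\log d)$ facets, and a start vertex, from which the rule makes at least $2^{\lfloor d/26\rfloor}$ pivots with probability at least $1/2$. The implied constant is absolute.*

For Random-Edge this bound is exponential in the dimension, and it is $2^{\Omega((n/\log n)^{1/3})}$ in the number of facets.

**Theorem 1.4 (Deterministic rules)**
*For every pricing rule $R$, all $d\ge2$ and all $n\ge 4d+1$,*
$$H_R(d,n)\ \ge\ \Big\lfloor\frac{n-d-1}{3d}\Big\rfloor^{\lfloor d/2\rfloor}.$$
*Hence $H_R(d,n)=\Theta(n^{\lfloor d/2\rfloor})$ for fixed $d$.*

Section 2 extracts from an arbitrary rule a list of directions in order of preference. Section 3 builds a deformed product on which the preferred direction always continues a long path. A randomized rule will sometimes choose another edge, so Sections 4 and 5 refine the polytope to take such steps back.

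Three ideas come from earlier work. The polytope of Section 3 is a deformed product as in [1], with two deforming functionals instead of one. Controlling a rule by a nearly singular linear map is used for steepest edge in [3]. Delaying the bad random choices and resetting them is the principle behind [7], where it is realized by Markov decision processes.

## 2 Some Preliminaries

### 2.1 Pivot Rules

We maximize a nonzero linear function $c$ over a polytope $P\subseteq\mathbb R^d$. Each edge at a simple vertex *releases* one tight inequality. The edge is *improving* or *decreasing* if $c$ strictly increases or strictly decreases along it. The *direction* of an improving edge is its edge vector scaled to lie in $H:=\{e: c(e)=1\}$. Its *reduced cost* is the increase of $c$ per unit of slack in the released inequality.

**Definition 2.1 (Rules)**
The *view* of a geometric rule at a vertex $v$ with improving directions $e_1,\dots,e_r$ is $(v;e_1,\dots,e_r)\in\mathbb R^d\times H^r$. The rule is a Borel map from views to probability distributions on the $r$ edges that does not depend on the order of the list.

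The view of a pricing rule lies in $\mathbb R^d\times(H\times\mathbb R_{>0})^r$. It lists directions and reduced costs, sorted by the index of the released inequality. The rule is a Borel map from views to $\{1,\dots,r\}$.

Both kinds of rule may depend arbitrarily on $d$ and $c$.

Geometric rules include Random-Edge, sampling by any Borel weight of the steepness, and taking the edge of largest slope for a freshly drawn auxiliary objective. Pricing rules include Dantzig's rule, Bland's rule, steepest edge for any norm on $\mathbb R^d$, and the max-slope rules of [4], with ties broken by index.

### 2.2 A Basic Observation

Let $u_1,\dots,u_k$ be the unit vectors of $\mathbb R^k$.

**Definition 2.2 (Graded vertices)**
A *grading* is a linear map $T:\mathbb R^d\to\mathbb R^k$ whose coordinates sum to the objective function. A simple vertex is *graded*, of *class* $i$ and with *tolerance* $\gamma$, if its improving directions can be named $e_i,\dots,e_k$ so that $\|T(e_j)-u_j\|\le\gamma$, and all its other edges are decreasing. Then $e_j$ has *grade* $j$. The edge $e_i$ is *leading*, and the other improving edges are *waiting*.

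A random walk along improving edges is *$\rho$-biased* if at every graded vertex, conditionally on the past, each waiting edge is at most $\rho$ times as likely as the leading edge.

**Lemma 2.3 (Every rule has preferences)**
*Fix a rule, $d$, $c$ and $k\le d$. There is $\gamma>0$ with the following property. Let $(P,\hat c)$ be a program in $\mathbb R^d$ with a grading, and let $V$ be a set of vertices that are graded with tolerance $\gamma$.*

*(i) If the rule is geometric, the program has an affinely equivalent copy with objective $c$ in which, at each vertex of $V$, no waiting edge is more than twice as likely as the leading edge.*

*(ii) Suppose that the rule is a pricing rule, and that improving edges at vertices of $V$ which release the same inequality have the same grade and the same reduced cost. Then in a suitable copy, with the inequalities scaled and renumbered, the rule takes the leading edge at each vertex of $V$.*

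**Proof.** For each $r$, the restriction of the rule to some comeager set $C_r$ of views with $r$ entries is continuous [13, Thm. 8.38]. Preimages of comeager sets under continuous open maps are comeager. So there is a view with $k$ entries, at a point $v_0$, all of whose nonempty sublists lie in the sets $C_r$.

Give the name 1 to an entry of largest probability and delete it. Give the name 2 to an entry of largest probability in the remaining view, and so on. Let $w_j$ be the direction of entry $j$. In the sublist $\{i,\dots,k\}$, entry $i$ has the largest probability. Hence in all nearby views from $C_{k-i+1}$, no entry is more than twice as likely as entry $i$. A deterministic rule must then choose entry $i$.

Consider the maps $x\mapsto v+sMx$, where $s>0$ and $c\circ M=\hat c$. The linear map $M_0=\sum_j w_jT_j$ satisfies this equation, and it sends directions of grade $j$ to within $O(\gamma)$ of $w_j$. Take $\gamma$ and $s$ small. For all $(v,M)$ near $(v_0,M_0)$, the views at the vertices of $V$ lie in the neighborhoods just described. In case (ii) we also scale each inequality so that its reduced cost is near that of the corresponding entry. We number the inequalities in blocks by grade, with the blocks in the original order of the entries.

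The edge directions at a simple vertex are linearly independent. Thus each of the finitely many views is a continuous open function of $v$, $M$ and the scaling factors. For a comeager set of these parameters, $M$ is invertible and all the views lie in the sets $C_r$. □

If the rule is continuous on a dense open set of views, and $c$ and the program are rational, then the copy can be chosen rational.

## 3 A Tower of Polygons

### 3.1 The Product Step

We need polytopes that can be sent back from their optimum to a start vertex along two prescribed edges.

**Definition 3.1 (Tracks)**
A *track* is a simple polytope $P$ with an objective $c$, vertices $\alpha,\beta,\omega$, and affine functions $\eta',\eta''$ such that:

- (T1) $0\le\eta'\le\eta''$ on $P$, $\eta'(\omega)=0$, $\eta''(\beta)=\eta'(\beta)$, and $\alpha$ maximizes $\eta''$.
- (T2) $\omega,\beta,\alpha$ are the unique maximizers of $c$, $c+\eta'$, $c+\eta''$, respectively.
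- (T3) $c+\eta'$ decreases along every edge at $\omega$ except $[\omega,\beta]$, and $c+\eta''$ decreases along every edge at $\beta$ except $[\beta,\alpha]$.

We call $[\omega,\beta]$ and $[\beta,\alpha]$ the *return edges*. A point, with $\eta'=\eta''=0$, is a track without edges.

Fix $m\ge1$ and put $q=6m$. Given a track, let $\eta_0=0$, and let $\eta_1,\dots,\eta_q$ consist of $m$ repetitions of
$$\eta',\ \eta',\ \eta'',\ \eta'',\ 0,\ 0.$$
Choose $\theta\ge\max(1,\,8\max_P\eta'')$ and $G>0$. Let $P^+$ be the set of all $(x,t,h)\in P\times\mathbb R^2$ with
$$s_z:=h-\theta\Big(zt-\frac{z(z+1)}2\Big)-\eta_z(x)\ \ge0\quad(0\le z\le q),\qquad s_*:=\frac{\theta q}{2}\,t-h\ \ge 0 .$$
The objective is $c^+=c(x)+Gt+h$.

The lines $s_{z-1}=0$ and $s_z=0$ meet where
$$t=z+\frac{\eta_{z-1}(x)-\eta_z(x)}{\theta},\tag{1}$$
which is within $1/8$ of $z$. So the fibers over the points $x\in P$ are normally equivalent $(q+2)$-gons. Each has a convex *floor* $v_0,v_1,\dots,v_{q+1}$, where $v_z$ is given by (1) for $1\le z\le q$. It is closed by the *chord* $s_*=0$, from $v_0$ at $t=0$ to $v_{q+1}$ at $t=q+1$. Thus $P^+$ is simple and combinatorially a product. We write its vertices as $(u,v_z)$. The points $v_0,v_q,v_{q+1}$ do not depend on $x$.

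The objective increases along the floor. On the copy of $P$ at $v_z$, for $1\le z\le q$, it equals, up to a constant,
$$c+\eta_{z-1}+\mu_z(\eta_{z-1}-\eta_z),\qquad \mu_z:=\frac{G+\theta(z-1)}{\theta}>0.$$
By (T1)–(T3), these copies behave as follows.

| $z \bmod 6$ | objective on $P$ | effect |
|---|---|---|
| 1 | $c-\mu_z\eta'$ | $\omega$ is the unique maximizer |
| 2 | $c+\eta'$ | forces the step $\omega\to\beta$ |
| 3 | $c+\eta'-\mu_z(\eta''-\eta')$ | $\beta$ is the unique maximizer |
| 4 | $c+\eta''$ | forces the step $\beta\to\alpha$ |
| 5 | $c+\eta''+\mu_z\eta''$ | $\alpha$ is the unique maximizer |
| 0 | $c$ | the original program |

**Lemma 3.2**
*For all large $K$, $(P^+,c^+)$ is a track with $\beta^+=(\omega,v_0)$, $\alpha^+=(\omega,v_1)$, $\omega^+=(\omega,v_{q+1})$ and*
$$\eta'^+=Ks_q,\qquad \eta''^+=K\big(s_q+(2+\tfrac1q)s_*\big).$$
*Along the first and second return edge, respectively, these functions increase by positive multiples of $K$.*

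**Proof.** Comparing coefficients gives
$$s_q+(2+\tfrac1q)s_*=\text{const}-(\tfrac12+\tfrac1q)s_0-\tfrac12\big(s_1+\eta'(x)\big).$$
So $\eta''^+$ is maximal exactly on the face $\{(x,v_1):\eta'(x)=0\}$. On this face $c^+$ has the unique maximizer $\alpha^+$. This gives the claims about $\alpha^+$, and the rest of (T1) is immediate.

At $\omega^+$ and $\beta^+$, the edges that come from $P$ leave $t$ and $h$ fixed and decrease $c$. The floor edge at $\omega^+$ keeps $s_q=0$ and decreases $c^+$. Along the chord from $\omega^+$, the function $c^+$ decreases and $s_q$ increases. At $\beta^+$, the function $s_q$ decreases along both polygon edges, while $\eta''^+$ decreases along the chord and increases along the floor. For large $K$ this proves (T2) and (T3). □

### 3.2 The Long Path

Start with a point $P_0$ and let $P_j:=P_{j-1}^+$. The coordinates $(t_j,h_j)$ form *level* $j$, with constants $\theta_j,G_j,K_j$.

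The path $\Gamma_j$ from $\alpha_j$ to $\omega_j$ follows the floor of level $j$. At $v_z$ it first takes the forced step if $z\equiv2,4\pmod 6$. It first traverses a copy of $\Gamma_{j-1}$, called a *run*, if $z\equiv0\pmod 6$. Thus $\Gamma_k$ has at least $m^k$ edges, and $P_k$ has dimension $2k$ and $k(6m+2)$ facets.

Define a grading by
$$T(e_{t_j})=G_ju_j,\qquad T(e_{h_j})=u_{j-1}\ \ (j\ge2),\qquad T(e_{h_1})=u_1.$$

**Proposition 3.3**
*Let $\gamma>0$, and choose $\theta_1,G_1,K_1,\theta_2,\dots$ successively large. Then every vertex of $\Gamma_k$ except the last is graded with tolerance $\gamma$, and its leading edge is the next edge of $\Gamma_k$.*

*If that edge is a floor edge or the chord of level $i$, the class is $i$. Each level $j>i$ is then at some $v_z$ with $z$ even, and its waiting edge releases $s_{z-1}$.*

**Proof.** The list of improving edges follows from the table by induction, and all other edges are decreasing.

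During a run of level $j$, the coordinates $t_j,h_j$ are constant, so the edge vectors of $P_{j-1}$ are unchanged. A forward floor edge of level $j$ has $T$-image proportional to $G_ju_j+\theta_jz\,T(e_{h_j})$. It has grade $j$ if $G_j$ is large.

A forced return edge $r$ of level $j$ lifts to $r+\Delta e_{h_{j+1}}$, where $\Delta$ is the increase of $\eta'$ or $\eta''$ along $r$. This is a positive multiple of $K_j$. So the edge has grade $j$ if $K_j$ is large. □

**Proof of Theorem 1.4.** Take $k=\lfloor d/2\rfloor$ and $m=\lfloor (n-d-1)/3d\rfloor$. For odd $d$, add a variable $y\in[0,1]$ with objective coefficient $-1$ and $T(e_y)=-u_1$. There are at most $3dm+d+1\le n$ facets.

Along $\Gamma_k$, the inequalities $s_0,\dots,s_{q-1}$ of a level are released by its forward floor edges, $s_q$ by its first return edge, and $s_*$ by its second. Each of these edges has the same direction and reduced cost whenever it is improving. By Lemma 2.3(ii), the rule follows $\Gamma_k$ in some copy of the program. □

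The tower does not slow down Random-Edge, since a step on the top level is never undone. We now repair this.

## 4 Chains

From here on $m=2$, so $q=12$. We write $P=P_k$ and $\Gamma=\Gamma_k$, and $c$ is the objective of $P$. Each edge of $\Gamma$ has the class of its first vertex. The floor edge $[v_{12},v_{13}]$ is the *last edge* of its level.

A *gate* is a vertex $v_z$ of a level $j\ge2$ with $z\in\{2,4,\dots,12\}$. Let $W$ be the direction of its waiting edge. Its *position* $a\ge 0$ is the multiple of $s_{z-1}$ that increases at rate 1 along $W$.

### 4.1 Roofs and Cuts

To add a *roof* with affine *pieces* $f_1,\dots,f_N$ is to add a new variable $r$ with the inequalities $r\le f_i$, a remote lower bound on $r$, and the term $\varepsilon r$ in the objective. We put $T(e_r)=\varepsilon u_1$.

Consider a simple vertex at which $r=\min_i f_i$ for each roof. Its projection to the old variables is determined by the tight facets and by the equations between tight pieces of the same roof. Releasing the only tight piece of a roof just lowers $r$, which is decreasing. Every other edge releases one facet or piece and keeps the remaining equations. If the old objective is not constant on this edge, then for small $\varepsilon$ it decides whether the edge is improving. So a roof subdivides the polytope, and we may argue in the subdivision.

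A subdivision can create unwanted improving edges. Let an affine function change sign at an interior point $y$ of an edge of $\Gamma$ of class $i$. Then $y$ is a vertex of the section of $P$ by its zero set. We call the function *clean at $y$* if the following holds at this vertex of the section:

- the edges that release the facets of the waiting edges are improving, with grades $i+1,\dots,k$, and
- all other edges are decreasing.

Here and below, tolerances may grow by an absolute constant factor. This is harmless, since $\gamma$ is arbitrary.

**Lemma 4.1 (A supply of cuts)**
*If the constants $G_j$ are successively large, the following functions exist.*

*(a) Lids. On each level, choose an interior point $y$ of the last edge, and an interior point $y'$ of the chord close enough to $v_0$. A nonzero affine function of $(t,h)$ vanishing at $y$ and $y'$ changes sign along $\Gamma$ only when that level passes $y$ or $y'$. It is clean there.*

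*(b) Entry and exit. For each gate $v_z$ there are an entry function and an exit function. On the floor portions of $\Gamma$ at that level, the entry changes sign only on $[v_{z-1},v_z]$, where it turns positive. The exit changes sign only on $[v_z,v_{z+1}]$, where it turns negative. Both are clean there.*

*(c) Last run. For each $i\ge2$ there is a function $F_i$ of the first $i$ levels that changes sign exactly once along $\Gamma_i$. It turns positive, cleanly, on the edge just before the last copy of $\Gamma_1$.*

*The same holds after adding a small constant to any of these functions.*

**Proof.** (a) The line through $y$ and $y'$ passes above $v_0$ and $v_{12}$, and hence above the floor between them in every fiber. So there are no other sign changes.

At $y$ and $y'$ the lower levels are at their optimum. Their edges leave $(t,h)$ fixed and are decreasing. The edges of higher levels are unaffected by the cut. The remaining edge of the section is the segment between $y$ and $y'$. At $y$ the objective on this level is $c$, and at $y'$ it is $c+\eta'$, with $\eta'$ from this level's track. For $y'$ near $v_0$ we have $c(y')<c(y)$, and $(c+\eta')(y)<(c+\eta')(y')$ by (T2). So the segment is decreasing in both cases. We always take $y'$ with $t<1/2$.

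(b) Use, respectively,
$$t+\frac{\eta_{z-1}-\eta_{z-2}}{\theta}+\frac2Gs_{z-1}-z+\frac12\qquad\text{and}\qquad z+\frac12-t-\frac2Gs_z.$$
For large $G$ the slack terms are at most $1/8$, and the signs follow from (1).

On the facet $s_{z-1}=0$, fixing the entry function fixes $s_{z-2}$. So the lower edges of the section are parallel to those at $v_{z-1}$, and are decreasing. On the facet $s_z=0$, fixing the exit function fixes $s_{z-1}$, because $\eta_{z-1}=\eta_z$. So the lower edges are parallel to those at $v_z$ after the lower levels have finished, and are decreasing too.

Releasing the floor facet by one unit changes $t$ by $-2/G$ and $h$ by at most $1$, so this edge is decreasing. Higher levels are unaffected.

(c) Let $F_2$ be the entry of the gate $v_{12}$ of level 2, and let $F_i=F_{i-1}+100^i(t_i-12)$. Then $|F_{i-1}|\le 14\cdot100^{i-1}$. So $F_i<0$ until level $i$ leaves $v_{11}$. It remains negative on the next edge, where the lower levels are at $\alpha_{i-1}$. It equals $F_{i-1}$ during the last run, and is positive afterwards. Induction gives the unique sign change.

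Compared with $F_2$, the unit-gain edge of a level $l\ge3$ changes by a multiple of the path direction with coefficient at most $100^l(G_2+12\theta_2)/G_l$ in absolute value. The same holds for its backward edge. This coefficient is less than $\gamma$ for large $G_l$. □

### 4.2 A Delay That Can Be Undone Quickly

**Lemma 4.2**
*Let $L=2^\ell$. There are constants $\kappa_0,\dots,\kappa_L$ such that*
$$\min_{0\le i\le L}\ (-ix+\sigma i^2+\kappa_i),\qquad x\ge0,$$
*behaves as follows.*

*For large $\sigma$, all pieces appear in order, with $L$ positive breakpoints. As $\sigma$ decreases, breakpoints merge two at a time, and each takes part in $\ell$ merges. The last breakpoint then reaches $x=0$, at a positive value of $\sigma$. For all smaller $\sigma$ only the piece $i=L$ appears.*

**Proof.** For $0<i<L$ let $\nu(i)$ be the exponent of 2 in $i$, and let $\nu(0)=\ell$. Put $\kappa_i=B^{-\nu(i)}$ for $i<L$ and $\kappa_L=0$, with $B$ large. The breakpoints on the whole real line are the slopes of the lower convex hull of the points $(i,\sigma i^2+\kappa_i)$. Since $i^2$ is strictly convex, a point that leaves this hull as $\sigma$ decreases never returns.

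At $\sigma=B^{1/2-p}$, where $0\le p\le\ell$, divide the heights by $\sigma$. They become $i^2+O(B^{-1/2})$ if $2^p$ divides $i$, and at least $B^{1/2}$ otherwise. So the hull vertices are exactly the multiples of $2^p$, and all slopes are positive. Between consecutive values of $p$, every second vertex disappears. This gives the merges.

The first slope increases with $\sigma$, so it is positive throughout these stages. The final slope $\sigma L-\kappa_0/L$ vanishes at $\sigma=\kappa_0/L^2$. □

**Definition 4.3 (Chains)**
Let $\delta>0$. A *chain* of length $L=2^\ell$, with position $x\ge0$ and *finish function* $U$, is a roof with the pieces
$$p_i=-\frac{i\,x}{\delta}-i^2U+\delta\kappa_i\qquad(0\le i\le L).$$
It may also have a *start function* $I$, which contributes the piece $\delta^{-1/2}(I+2x)$, and *switches* $S_1,S_2,\dots$, which contribute the pieces $\delta^{-1-l}S_l$.

We take $\delta$ small after everything else has been fixed, except $\varepsilon$, which comes last. Where the functions $S_l,I,U$ are bounded away from zero, a chain is in one of four states. (If there is no start function, read $I>0$.)

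- *Off:* some switch is negative. The only tight piece is that of the negative switch with the largest index.
- *Idle:* the switches are positive and $I<0$. For $x=O(\delta)$ only the start piece is tight.
- *Active:* the switches and $I$ are positive, and $U<0$. The roof is $\min_ip_i$. It has $L$ breakpoints, called *pins*, at $x=\delta(2i-1)|U|+O(\delta^2)$ for $1\le i\le L$. At $x=0$ only $p_0$ is tight.
- *Spent:* the switches, $I$ and $U$ are positive. Only $p_L$ is tight.

Substitute $x=\delta^2x'$ and $U=-\delta\sigma$. Then Lemma 4.2 describes the passage from active to spent. It takes place where $U=O(\delta)$, and it leads from any pin back to $x=0$ through at most $\ell+1$ vertices.

## 5 Randomized Rules

**Theorem 5.1 (Biased walks)**
*For $k\ge3$, $\rho\ge1$ and $\gamma>0$ there is a linear program with a grading and a start vertex, on a simple polytope of dimension at most $26k$ with $O(\rho^2k^3\log(\rho k))$ facets, with the following property. With probability at least $1/2$, any $\rho$-biased walk from the start vertex makes $2^k$ consecutive steps from vertices that are graded with tolerance $\gamma$. The bound on the number of facets does not depend on $\gamma$.*

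The walks in this theorem may use memory and full knowledge of the program.

### 5.1 The Construction

We place a chain in front of every waiting edge. Taking that edge then only advances its position to the next pin. A gate that waits for a long time alternates between two chains, and level 1 finishes one of them and starts the other each time it passes its last edge or its chord.

While a chain is being finished, its waiting edge is missing. A rule could notice this, so we show it a *decoy* edge of the same grade instead.

Chains are *short*, of length $L_0$, or *long*, of length $L_1$. Every chain belongs to a gate. Its three switches of largest index are, in increasing order:

- the entry of the gate,
- the exit of the gate, and
- a lid of that level that is negative on the side of $v_{13}$.

The lid hides the sign changes of the entry and exit on the chord, which occur at $t>1/2$. Thus the chain is off outside the *window* between the entry and exit of its gate. For $v_{12}$, we place the lid after the exit.

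The gates of level 2, and the gates $v_2,v_4,v_8,v_{10}$ of the higher levels, each get one short chain. It has position $a$, finish function $U\equiv-1$, and no start function.

Each gate $v_6$ or $v_{12}$ of a level $j\ge3$ gets three decoy variables $b_1,b_2,b_3\in[0,1]$, each with objective coefficient $-1$, and seven chains:

| chain | position | length | further switches | start | finish |
|---|---|---|---|---|---|
| $X_1$ | $a$ | long | $O_1^-$ | $I_1^--2b_2$ | $U_1^+-2b_1$ |
| $X_2$ | $a$ | long | $O_2^+,\ -F_{j-1}$ | $I_2^+-2b_1$ | $U_2^--2b_2$ |
| $X_3$ | $a$ | long | $F_{j-1}$ | $I_3^+-2b_1$ | $U_3^+-2b_3$ |
| $X_4$ | $a$ | short | none | $I_4^+-2b_3$ | $-1$ |
| $Y_1$ | $b_1$ | short | $N_1^+$ | none | $V_1^+$ |
| $Y_2$ | $b_2$ | short | $N_2^-$ | none | $V_2^-$ |
| $Y_3$ | $b_3$ | short | none | none | $V_3^+$ |

All functions with a superscript are lids, and the superscript is their sign on the side of $v_{13}$. The lids $U_3,I_4,V_3$ belong to level $j-1$, and the others to level 1.

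By Lemma 4.1(a), the two crossing points of a lid can be chosen independently. We choose them in the following orders along $\Gamma$:

1. on the last edge of level 1: $\ U_2,\ N_2,\ V_2,\ N_1,\ O_2,\ [U_1,\ I_2,\ I_3,\ V_1],\ O_1,\ I_1$;
2. on the chord of level 1: $\ U_1,\ N_1,\ V_1,\ N_2,\ O_1,\ [U_2,\ I_1,\ V_2],\ O_2,\ I_2,\ I_3$;
3. on the last edge of level $j-1$: $\ [U_3,\ I_4,\ V_3]$.

The bracketed groups are the *handovers*. Different chains use slightly shifted copies of shared cuts. We make all crossing points distinct, and put no other crossing inside a handover.

Let $E_l$ be the direction of the edge of $\Gamma$ in item $l$. It is the same at every passage. Scale the lids in the bracket of item $l$ to increase at rate 1 along $E_l$, and put
$$T(e_{b_l}):=u_j-2T(E_l).\tag{2}$$
The coordinates of this vector sum to $-1$, as required.

The walk starts above $\alpha_k$, with all decoys zero and each roof variable at its maximum. Each level contributes at most $2+4+2\cdot10=26$ variables.

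The table and the three orders give the following schedule inside the window of a gate with seven chains.

- On entry, level 1 is at $v_{13}$ and $F_{j-1}<0$. So $X_2$ is active, $X_1$ and $X_3$ are off, and $X_4$ is idle.
- Handover 2 finishes $X_2$ and starts $X_1$.
- Handover 1 finishes $X_1$ and starts $X_2$. In the last copy of $\Gamma_1$ it starts $X_3$ instead.
- Handover 3 finishes $X_3$ and starts $X_4$. So the gate is eventually left through a short chain.

In handover $l$ the chain $Y_l$ is active at the beginning, and it is finished last. Outside the handovers, exactly one of the $X$-chains is active. Every sign change of a start or finish function that is not listed in this schedule occurs while its chain is off.

### 5.2 The Vertices That Are Reached

An *overrun* is a step along a waiting edge from the last pin of a chain.

**Proposition 5.2**
*Let $\delta$, and then $\varepsilon$, be small. Until an overrun occurs or the end of $\Gamma$ is reached, every vertex on any improving walk from the start is graded. Leading steps advance along $\Gamma$. A waiting step advances one position to its next pin.*

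**Proof.** We maintain the following description. The projection of the current vertex to $P$ is a point $y$ of $\Gamma$, displaced by $O(\delta)$ along the waiting edges. Outside a handover, all decoys are zero, and the position of each waiting gate is zero or a pin of its active chain.

If a position $a$ is at a pin, the facet equation $a=0$ is replaced by the pin equation. Its coefficients differ from those of $a=0$ by $O(\delta)$. Thus the other edges change by $O(\delta)$, and they retain their signs and grades. The two pieces at the pin give the edges $W+O(\delta)$ and $-W+O(\delta)$. The first is the waiting edge, and the second is decreasing. The waiting edge ends at the next pin, if there is one, since no other chain has a breakpoint nearby. Up to these changes, we may ignore all pins except those involved in the event at $y$.

There are five cases. In Cases 2–5, $E$ is the direction of the current edge of $\Gamma$.

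*Case 1: $y$ is a vertex of $\Gamma$.* Proposition 3.3 applies, and raising a decoy is decreasing. If the edge of a gate has become leading, then its remaining pins are passed one at a time. The same description holds at each of them.

*Case 2: a switch changes sign, and all switches of larger index in its chain are positive.* The minimum of the remaining pieces of this chain is attained only once. Indeed, by the schedule, either another switch is negative, or the chain is idle or spent, or its position is zero or beyond all pins. The equation between the two tight pieces is therefore an $O(\delta)$-perturbation of the switch equation.

The switch is clean here by Lemma 4.1. (For $F_{j-1}$, recall that only the forward path $\Gamma_{j-1}$ lies inside the window.) Releasing one of the two pieces gives $\pm E+O(\delta)$. So the vertex is graded, with leading edge $E+O(\delta)$.

*Case 3: an $X$-chain of level $j$ is being finished in handover $l$.* By Lemma 4.2, either three pieces $p_i$ are tight, or $p_0$, $p_L$ and the facet $a=0$ are tight. These conditions fix both $a$ and the finish function $U-2b_l$.

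Releasing one of the three gives one edge $E+O(\delta)$ and two edges $-E+O(\delta)$. In particular, the waiting edge of the gate is absent. The other edges keep $a$ and $U-2b_l$ fixed, so the cleanliness of the lid $U$ governs those that come from $P$.

Raising $b_l$ now has the direction
$$e_{b_l}+2E+O(\delta).$$
Its gain is $1+O(\delta)$, and by (2) it has grade $j$. It replaces the missing edge, and it leads to the next pin of $Y_l$. At a pin of $Y_l$ the reverse edge is decreasing. Raising any other decoy is decreasing.

After at most $\log_2L_1+1$ such leading steps the chain is spent and $a=0$.

*Case 4: the next $X$-chain starts.* Its start piece and $p_0$ are tight, and $a=0$. So $I-2b_l+2a$ is fixed. Releasing one of the two pieces gives $\pm E+O(\delta)$. Releasing $a=0$ gives $W-2E+O(\delta)$, which has gain $-1+O(\delta)$ and is decreasing. The decoy edge is still $e_{b_l}+2E+O(\delta)$. The remaining edges are governed by the clean lid $I$.

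*Case 5: $Y_l$ is being finished.* Now $b_l$ and the lid $V_l$ are fixed, and the decoy edge is absent. As in Case 3, there are one edge $E+O(\delta)$ and two edges $-E+O(\delta)$. Since $V_l$ is clean, the gate again has its own waiting edge, of grade $j$. It leads to the next pin of the chain started in Case 4. At the end $b_l=0$, and the description outside handovers is restored.

No other event occurs between Cases 3, 4 and 5. Between events all chains keep their states, so no further vertices are met. In each case the listed equations are independent and are the only tight ones. Hence the vertices are simple and graded. □

### 5.3 Overruns Are Unlikely

**Proof of Theorem 5.1.** Let $\lambda\ge\log_2L_1+1$. An *episode* is a maximal time interval during which a given chain receives the steps along a waiting edge. We bound the number of leading steps in an episode, assuming that no overrun has occurred.

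An edge of $\Gamma$ carries $O(k)$ switch crossings and handovers, which take $O(k\lambda)$ leading steps. If the edge leaves a gate, it takes at most $L_0$ more.

An episode of a short chain covers one return edge, or one copy of $\Gamma_1$, or part of a single edge. It never includes the passage through the pins of a gate by leading steps. So it has at most $D_0:=Ck\lambda$ leading steps, for a large absolute constant $C$. Let $L_0$ be the least power of two with $L_0\ge4\rho D_0$. Then each edge of $\Gamma$ takes at most $2L_0$ leading steps.

Between two consecutive edges of level 1, the path $\Gamma$ has $O(k)$ edges. Indeed, some levels finish, with one edge each. Then these levels and the next one advance to a run, with at most eight edges each. An episode of a long chain covers at most one such stretch and $O(1)$ further edges. So it has at most $D_1:=CkL_0$ leading steps. Let $L_1$ be the least power of two with $L_1\ge4\rho D_1$.

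Then $L_1=O(\rho^2k^2\lambda)$, so we may take $\lambda=O(\log(\rho k))$. The number of inequalities is $O(kL_1)=O(\rho^2k^3\log(\rho k))$.

Consider an episode of a chain of length $L_i$. Its position begins at zero. Count only the steps that are leading or that advance this position. Conditionally on the past, each of them is leading with probability at least $1/(1+\rho)\ge1/(2\rho)$.

An overrun requires that the first $L_i$ counted steps include at most $D_i$ leading steps. Since $L_i/(2\rho)\ge2D_i$, comparison with a binomial variable and Chernoff's inequality bound the probability of this by
$$e^{-D_i/4}\le e^{-Ck/4}.$$
The path $\Gamma$ has $O(2^k)$ edges, so there are $O(k2^k)$ episodes. For large $C$, the probability of any overrun is less than $1/2$. Without an overrun, Proposition 5.2 shows that the walk follows all of $\Gamma$ through graded vertices. This takes at least $2^k$ steps.

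Finally, a small generic change of the right-hand sides makes the whole polytope simple. It preserves the simple vertices considered above, the edges between them, and all edge directions at them. □

**Proof of Theorem 1.3.** Let $k=\lfloor d/26\rfloor$, and take $\gamma$ from Lemma 2.3. Apply Theorem 5.1 with $\rho=2$. Raise the dimension to $d$ with variables in $[0,1]$ of objective coefficient $-1$, as in Section 3. By Lemma 2.3(i), the program has an affine copy on which the rule performs a 2-biased walk. □

The argument tolerates a bounded amount of interference.

**Corollary 5.3**
*Let $R$ be a geometric rule, let $A\ge1$, and let $d\ge78$. There is a program on a simple $d$-polytope with $O(A^4d^3\log(Ad))$ facets, and a start vertex, with the following property. Every pivot rule, with or without memory, whose conditional probabilities are always within a factor $A$ of those of $R$ makes at least $2^{\lfloor d/26\rfloor}$ pivots with probability at least $1/2$.*

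**Proof.** On the copy given by Lemma 2.3(i), such a rule is $2A^2$-biased. Apply Theorem 5.1 with $\rho=2A^2$. □

Our waiting edges are very short, and the inequalities of a chain are released by both waiting and leading edges. Thus the construction does not decide the case of randomized rules that see edge lengths, reduced costs or indices. Nor does it apply to the subexponential rules of Kalai [12] and of Matoušek, Sharir & Welzl [15], which use memory.
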